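\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Pstr}{\mathcal{P}_{\mathrm{str}}}
\newcommand{\Pexp}{\mathcal{P}_{\mathrm{exp}}}
\newcommand{\yref}{y_{\mathrm{ref}}}
\newcommand{\wdist}{w_{\mathrm{dist}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Controller Gains and Regulation of Rough Signals]{Controller Gains and Robust Regulation of Rough Signals for Passive Linear Systems}
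\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Paunonen's passive diagonal controller is known to regulate signals whose coefficients satisfy summability conditions depending on the plant. We determine when these conditions can be dropped. The frequencies are uniformly separated, and the plants are passive regular linear systems which, after output feedback, have no imaginary spectrum and have strictly positive real part at these frequencies. The controller regulates every signal with square-summable coefficients, in the sense of moving averages, for all exponentially stabilized plants if and only if its gains have bounded condition numbers. It does so for all strongly stabilized plants if and only if its gains have bounded inverses, uniformly in the frequency. The controller state may be unbounded. If the output space is finite-dimensional and only the first condition holds, the undisturbed tracking error is $o(\log t)$, and this bound is optimal. For exponentially stabilized scalar plants we also prove two-sided decay estimates. They give the exact rate at which a heat equation tracks a square wave.
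\end{abstract}

\maketitle

\section{Introduction}

We consider output tracking and disturbance rejection for an impedance passive regular linear system
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot x(t)&=Ax(t)+Bu(t)+B_d\wdist(t),\qquad x(0)=x_0\in X,\\
y(t)&=C_\Lambda x(t)+Du(t).
\end{aligned}
\end{equation}
The reference and disturbance signals
\begin{equation}\label{eq:signals}
\yref(t)=\sum_{k\in\I}\yref^k e^{i\omega_kt},\qquad \wdist(t)=\sum_{k\in\I}\wdist^k e^{i\omega_kt}
\end{equation}
have infinitely many frequencies. We assume throughout that these are uniformly separated, as they are for periodic signals. Extending a finite-dimensional design of Rebarber and Weiss~\cite{RW03}, Paunonen~\cite{Pau19} fed the error $e=\yref-y$ to the passive controller
\begin{equation}\label{eq:contr}
\dot z_k(t)=i\omega_kz_k(t)+B_ke(t),\qquad u(t)=\sum_{k\in\I}B_k^*z_k(t)+D_ce(t),
\end{equation}
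whose \emph{gains} $B_k$ are invertible operators. For a large class of plants he proved that the closed-loop system is strongly stable, and that
\begin{equation}\label{eq:conv}
\int_t^{t+1}\|e(s)\|\,ds\to0,\qquad t\to\infty,
\end{equation}
provided that the signals satisfy certain summability conditions \cite[Thm.~5.11]{Pau19}. For a stable scalar plant with transfer function $P$ and no disturbance, one of these conditions is
\begin{equation}\label{eq:summ}
\sum_{k\in\I}\frac{|\yref^k|^2}{|B_k|^2\,|P(i\omega_k)|^2}<\infty .
\end{equation}
The faster $P$ and the gains decay, the smoother the reference has to be. The condition also limits robustness, because it has to be checked again for every perturbed plant.

Requirements of this type occur throughout the theory of regulation with infinite-dimensional exosystems, both in the state space \cite{IP05,HP10,PP14,Pau17} and in the frequency domain~\cite{LP15}. In the state space they provide a steady state, through the regulator equations, and the error is then shown to vanish on that steady state. More recent work on passive systems weakens the assumptions on the plant for finitely many frequencies~\cite{LZW26}, or gives resolvent estimates for coupled systems~\cite{NPS24}. We ask what the controller~\eqref{eq:contr} does when there is no steady state. Does the error converge anyway?

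The answer is decided by the gains. We use the class of plants in \cite[Thm.~5.11]{Pau19}: after output feedback they are strongly stable, have no imaginary spectrum, and have strictly positive real part at the points $i\omega_k$. Our main result, Theorem~\ref{thm:main}, has two parts.
\begin{itemize}
\item The controller regulates all signals with $\ell^2$ coefficients, for all plants in the class that are exponentially stable after the feedback, if and only if
\begin{equation}\label{eq:cond1}
\sup_{k\in\I}\|B_k\|\,\|B_k^{-1}\|<\infty .
\end{equation}
\item It does so for all plants in the class if and only if
\begin{equation}\label{eq:cond2}
\sup_{k\in\I}\|B_k^{-1}\|<\infty .
\end{equation}
\end{itemize}
Condition~\eqref{eq:cond1} is automatic for scalar outputs. For exponentially stabilized scalar plants the summability conditions can therefore be removed altogether, however fast the gains decay. Something is lost when~\eqref{eq:summ} fails, but it is the boundedness of the controller state (Proposition~\ref{prop:state}).

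The internal model principle asks for each $B_k$ to be invertible, and the two conditions are uniform versions of this. If one of them fails, the error is unbounded for some plant in the corresponding class and some reference with $\ell^1$ coefficients. These plants are complex, infinite-dimensional and dependent on the controller, but their input and output operators are bounded and collocated. If the output space is finite-dimensional and~\eqref{eq:cond1} holds while~\eqref{eq:cond2} fails, we also find the worst possible growth of the undisturbed tracking error. It is always $o(\log t)$, and no smaller order bounds it.

In the last part we estimate the error from above and below for exponentially stabilized scalar plants. Up to a remainder $o(t^{-1/2})$, each harmonic decays independently at an explicit rate. The rates in \cite{Pau17,Pau19} are upper bounds for smooth signals and sufficiently regular initial states, whereas ours cover all signals and all initial states.

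One special case is close to a known idea. For periodic signals and the transport controller of \cite[Sec.~5.2]{Pau19}, the sufficiency of~\eqref{eq:cond2} can also be derived from the observation, familiar in repetitive control \cite{HYON88,WH99}, that a periodic input acts on the loop like an initial state. That argument does not reach decaying gains or nonharmonic frequencies. We localize the error in time and frequency instead, and use the contractivity of the closed-loop semigroup on one oscillator at a time. The logarithmic example is built from Fej\'er's classical polynomials for divergent Fourier series \cite[Ch.~VIII]{Zyg}.

Section~\ref{sec:defs} fixes the setting. Sufficiency is proved in Section~\ref{sec:suff}, necessity in Section~\ref{sec:nec}, and the decay estimates in Section~\ref{sec:rates}. Section~\ref{sec:ex} returns to two examples from~\cite{Pau19}. Three auxiliary lemmas are proved in Appendix~\ref{sec:app}.

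\section{Notation and Definitions}\label{sec:defs}

All spaces are complex Hilbert spaces. We write $R(\lambda,A)=(\lambda-A)^{-1}$ and $\re T=(T+T^*)/2$, and $T>0$ means $T\ge cI$ for some $c>0$. The Laplace transform of $f$ is $\hat f$. Constants implied by $\lesssim$ and $\asymp$ may depend on the plant and the controller, but not on times, frequencies, indices, signals or initial states. We use the standard theory of regular linear systems \cite{Wei94,TW09}. The system~\eqref{eq:plant} is regular, $u$ and $y$ take values in the same space $Y\neq\{0\}$, and $\wdist$ takes values in $U_d$. Passivity means that $\frac{d}{dt}\|x\|^2\le2\re\langle u,y\rangle$ when $\wdist=0$.

The index set $\I\subset\Z$ is infinite, and we fix $0<\delta\le1/10$ such that $|\omega_k-\omega_l|\ge10\delta$ for $k\ne l$. We put
\[
\dist(\lambda)=\inf_k|\lambda-i\omega_k|,\qquad \Delta_k=\{\lambda:|\lambda-i\omega_k|\le6\delta\}.
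\]
Whenever an index $k$ is fixed, $\zeta$ stands for $\lambda-i\omega_k$.

Let $w=(\wdist,\yref)$ and $w_k=(\wdist^k,\yref^k)$. We call $w$ an \emph{$\ell^p$-signal} if $(w_k)_k\in\ell^p$, and write $\|w\|_{\ell^p}$ for the norm of this sequence. Ingham's inequalities~\cite{Ing36} state that
\begin{equation}\label{eq:ingham}
\Bigl\|\sum_k w_ke^{i\omega_k\cdot}\Bigr\|_{L^2(t,t+T)}\lesssim\|w\|_{\ell^2}
\end{equation}
for each $T>0$, and that the reverse estimate holds if $T>2\pi/\inf_{k\ne l}|\omega_k-\omega_l|$. For $\omega_k=2\pi k/\tau$, $k\in\Z$, the $\ell^2$-signals are exactly the $\tau$-periodic functions in $L^2_{\rm loc}$.

The controller is that of \cite[Def.~5.10]{Pau19}.

\begin{definition}\label{def:contr}
Let $Z=\ell^2(\I;Y)$, $A_c=\diag(i\omega_kI)$, $B_cy=(B_ky)_k$ and $C_cz=\sum_kB_k^*z_k$, where each $B_k\in\mathcal L(Y)$ is boundedly invertible. Let $D_c=D_{c1}+D_{c2}$ with $D_{c1}>0$ and $D_{c2}\ge0$. We require that $(A_c,B_c,C_c,D_{c1})$ is a regular linear system, and that its transfer function satisfies $\re G(i\omega)\ge d_c>0$ for all $\omega\in\R\setminus\{\omega_k\}_k$.
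\end{definition}

Any invertible gains with $\sum_k\|B_k\|^2<\infty$ are allowed. If $\omega_k=2\pi k/\tau$, $k\in\Z$, we may also take $B_k=(2/\tau)^{1/2}I$ and $D_{c1}>I$. Then $G(\lambda)=(\coth(\lambda\tau/2)-1)I+D_{c1}$, and we obtain the \emph{transport controller} of \cite[Def.~5.6]{Pau19}. In all cases $\sup_k\|B_k\|\le\sup_k\|R(1+i\omega_k,A_c)B_c\|<\infty$, so~\eqref{eq:cond2} implies~\eqref{eq:cond1}.

The feedback $u=-D_{c2}y+\tilde u$ turns~\eqref{eq:plant} into another passive regular system. Denote its generator by $A^S$, its output operator by $C^S$, and its transfer functions from $\tilde u$ and $\wdist$ by $P_S$ and $P_{dS}$.

\begin{definition}
A plant belongs to $\Pstr$ if $A^S$ generates a strongly stable semigroup, $i\R\subset\rho(A^S)$, and $\re P_S(i\omega_k)>0$ for every $k\in\I$. It belongs to $\Pexp$ if, in addition, this semigroup is exponentially stable.
\end{definition}

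The closed-loop system has the state $x_e=(x,z)$ and the form
\[
\dot x_e=A_ex_e+B_ew,\qquad e=C_{e\Lambda}x_e+D_ew,\qquad x_e(0)=x_{e0}=(x_0,z_0).
\]
By \cite[Lem.~4.2 and Thm.~5.11]{Pau19}, for every plant in $\Pstr$ this system is regular, $A_e$ generates a strongly stable contraction semigroup $T_e(t)$, and $i\R\subset\rho(A_e)$. We denote its transfer function by $H$. Taking Laplace transforms gives, for $\lambda\in\C_+$,
\begin{equation}\label{eq:laplace}
\begin{aligned}
(I+P_SG)\hat e&=W\hat w-C^SR(\lambda,A^S)x_0-P_SC_cR(\lambda,A_c)z_0,\\
\zeta\hat z_k&=z_{0k}+B_k\hat e,
\end{aligned}
\end{equation}
where $W=[-P_{dS},\ I-P_SD_{c2}]$. We set
\[
r_k=W(i\omega_k)w_k .
\]
This is the $k$th harmonic of the error that would remain under the proportional control $u=D_{c2}e$.

To isolate the $k$th oscillator, let $\Pi_k(x,z)=z_k$ and define
\begin{gather*}
N_k=B_k^*B_k,\qquad G_k=G-N_k/\zeta,\qquad S_k=(I+P_SG_k)^{-1},\\
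Q_k=S_kP_S,\qquad F_k=(\zeta+B_kQ_kB_k^*)^{-1}.
\end{gather*}

\begin{lemma}\label{lem:local}
The following hold for a plant in $\Pstr$, with bounds independent of $k$.
\begin{itemize}
\item[(a)] $\re G\ge d_c$ and $\re G_k\ge d_c$ on $\overline{\C_+}$ away from the poles. For each $r>0$, $G$ is bounded on $\{|\re\lambda|\le1,\ \dist(\lambda)\ge r\}$. The function $G_k$ is analytic and bounded on $\Delta_k$.
\item[(b)] On $\Delta_k\cap\overline{\C_+}$ the functions $S_k$ and $Q_k$ are bounded, and $\re Q_k\ge d_cQ_k^*Q_k$.
\item[(c)] For $\lambda\in\C_+$ we have $F_k(\lambda)=\Pi_kR(\lambda,A_e)\Pi_k^*$ and
\begin{equation}\label{eq:factor}
H(\lambda)=\zeta B_k^{-1}\Pi_kR(\lambda,A_e)B_e=\zeta B_k^{-1}F_kB_kS_kW .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
The resolvent identity gives
\[
G(\lambda)-G(\mu)=\sum_j\Bigl(\frac1{\lambda-i\omega_j}-\frac1{\mu-i\omega_j}\Bigr)N_j .
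\]
The lower bounds in (a) follow by taking $\mu\in i\R$ and passing to real parts. The upper bounds follow by taking $\mu=1+i\im\lambda$, since $G$ is bounded on the line $\re\mu=1$ and the frequencies are separated. Part (b) follows from (a) and Lemma~\ref{lem:alg}, because $\re P_S\ge0$ on $\overline{\C_+}$.

The same lemma gives $\re Q_k\ge0$ on all of $\C_+$, so $F_k$ exists there. From $I+P_SG=S_k^{-1}(I+Q_kN_k/\zeta)$ we get
\begin{equation}\label{eq:sens}
(I+P_SG)^{-1}=\zeta B_k^{-1}F_kB_kS_k .
\end{equation}
Now~\eqref{eq:laplace} with $x_{e0}=0$ gives~\eqref{eq:factor}. With $w=0$ and $x_{e0}=\Pi_k^*v$ it gives $B_k\hat e=-F_kB_kQ_kB_k^*v$, and hence $\hat z_k=F_kv$.
\end{proof}

\section{Regulation of Square-Summable Signals}\label{sec:suff}

We measure the error by
\[
E(t)=\Bigl(\int_t^{t+1}\|e(s)\|^2ds\Bigr)^{1/2},
\]
which dominates the integral in~\eqref{eq:conv}.

\begin{theorem}\label{thm:suff}
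Let the controller be as in Definition~\ref{def:contr}. Let $w$ be any $\ell^2$-signal and $x_{e0}$ any initial state.
\begin{itemize}
\item[(a)] If~\eqref{eq:cond2} holds and the plant is in $\Pstr$, then $E(t)\lesssim\|x_{e0}\|+\|w\|_{\ell^2}$ and $E(t)\to0$ as $t\to\infty$.
\item[(b)] The same is true if~\eqref{eq:cond1} holds and the plant is in $\Pexp$.
\item[(c)] If~\eqref{eq:cond1} holds, the plant is in $\Pstr$, $\dim Y<\infty$ and $\wdist=0$, then $E(t)=o(\log t)$.
\end{itemize}
\end{theorem}

\begin{proof}
First suppose that only finitely many $w_k$ are nonzero. By~\eqref{eq:factor} and $i\omega_k\in\rho(A_e)$ we have $H(i\omega_k)=0$. Therefore $H(\lambda)/\zeta=-C_eR(\lambda,A_e)R(i\omega_k,A_e)B_e$, and
\begin{equation}\label{eq:finite}
e(t)=C_{e\Lambda}T_e(t)\Bigl(x_{e0}-\sum_kR(i\omega_k,A_e)B_ew_k\Bigr).
\end{equation}
Admissibility and strong stability give $E(t)\to0$. For $w=0$ they also give $E(t)\lesssim\|x_{e0}\|$. By linearity and density, it remains to prove for $x_{e0}=0$ that
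\begin{equation}\label{eq:goal}
E(t)\lesssim L(t)\|w\|_{\ell^2},\qquad t\ge1/\delta,
\end{equation}
where $L(t)=1$ in (a) and (b), and $L(t)=\log t$ in (c). Smaller values of $t$ are covered by well-posedness and~\eqref{eq:ingham}.

\emph{Localization.} Choose $\phi\in C_c^\infty(-\delta,\delta)$ so that $\psi(s)=\int\phi(\xi)e^{i\xi s}d\xi$ is nonnegative on $\R$ and at least $1$ on $[-1,1]$. A multiple of $\phi_0*\phi_0$, for an even bump function $\phi_0\geq 0$, will do. For $\omega\in\R$ put $\lambda=\lambda(\xi)=1/t+i\omega+i\xi$ and
\begin{equation}\label{eq:V}
V_t(\omega)=\int_0^\infty\psi(t-s)e^{-(1/t+i\omega)s}e(s)\,ds=\int_{-\delta}^{\delta}\phi(\xi)e^{i\xi t}\,\hat e(\lambda(\xi))\,d\xi .
\end{equation}
Plancherel's theorem gives $E(t)\lesssim\|V_t\|_{L^2(\R)}$. Let $a\in L^2(\R)$ be the function that Lemma~\ref{lem:env} associates with $\hat w(\lambda)=\sum_jw_j/(\lambda-i\omega_j)$. Then~\eqref{eq:goal} follows once we show that
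\[
\|V_t(\omega)\|\lesssim L(t)a(\omega),\qquad\omega\in\R .
\]

We use the following consequence of contractivity. If $g\in C^1([-\delta,\delta];X\times Z)$, then
\begin{equation}\label{eq:semigroup}
\Bigl\|\int_{-\delta}^{\delta}\phi(\xi)e^{i\xi t}R(\lambda(\xi),A_e)g(\xi)\,d\xi\Bigr\|\lesssim\|g\|_{C^1}.
\end{equation}
Indeed, the integral equals $\int_0^\infty e^{-(1/t+i\omega)s}T_e(s)h(t-s)\,ds$, where $h(s)=\int\phi(\xi)g(\xi)e^{i\xi s}d\xi$, and $\|h\|_{L^1}\lesssim\|(1+|\cdot|)h\|_{L^2}\lesssim\|g\|_{C^1}$.

With $\mu=1+i\omega$ we also have
\begin{equation}\label{eq:resolvent}
\begin{aligned}
R(\lambda,A_e)B_e&=\bigl(I+(\mu-\lambda)R(\lambda,A_e)\bigr)R(\mu,A_e)B_e,\\
H(\lambda)&=H(\mu)+(\mu-\lambda)C_eR(\mu,A_e)R(\lambda,A_e)B_e .
\end{aligned}
\end{equation}
The operators $R(\mu,A_e)B_e$, $C_eR(\mu,A_e)$ and $H(\mu)$ are bounded uniformly in $\omega$. Hence~\eqref{eq:semigroup} remains true, for $g$ with values in $U_d\times Y$, if $R(\lambda,A_e)$ is replaced by $R(\lambda,A_e)B_e$ or by $H(\lambda)$.

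\emph{Away from the frequencies.} Suppose that $\dist(i\omega)\ge2\delta$. Lemma~\ref{lem:env} and Cauchy's estimates bound the $C^1$ norm of $\xi\mapsto\hat w(\lambda(\xi))$ by a multiple of $a(\omega)$. Since $\hat e=H\hat w$, we obtain $\|V_t(\omega)\|\lesssim a(\omega)$.

\emph{Near a frequency.} Suppose that $|\omega-\omega_k|<2\delta$, so that $|\zeta|\le4\delta$ for $\lambda=\lambda(\xi)$. The function $\zeta\hat w$ is analytic on $\Delta_k$, and Lemma~\ref{lem:env} gives $\|\zeta\hat w\|\lesssim a(\omega)$ there. As a function of $\xi$ it therefore has $C^1$ norm $\lesssim a(\omega)$.

In case (a), the first formula in~\eqref{eq:factor} gives $\hat e=B_k^{-1}\Pi_kR(\lambda,A_e)B_e(\zeta\hat w)$. Thus $\|V_t(\omega)\|\lesssim\|B_k^{-1}\|a(\omega)$.

In cases (b) and (c) we use the second formula,
\[
\hat e=B_k^{-1}F_kB_kg,\qquad g=S_kW(\zeta\hat w).
\]
In case (b), $P_S$ and $W$ are bounded on $\overline{\C_+}$ together with their derivatives. Since $S_k'=-S_k(P_SG_k)'S_k$, Lemma~\ref{lem:local} gives $\|g\|_{C^1}\lesssim a(\omega)$. Recall that $F_k=\Pi_kR(\lambda,A_e)\Pi_k^*$. Applying~\eqref{eq:semigroup} to $\Pi_k^*B_kg$ yields
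\[
\|V_t(\omega)\|\lesssim\|B_k^{-1}\|\,\|B_k\|\,a(\omega).
\]

In case (c) we have $g=(S_k-Q_kD_{c2})\zeta\hat y_{\rm ref}$, so $\|g\|\lesssim a(\omega)$ pointwise. A contraction semigroup has a unitary dilation~\cite{SNF}. Hence, in an orthonormal basis of $Y$, each entry of $F_k(\lambda)$ has the form $\int_\R(\lambda-is)^{-1}dm(s)$, where the measure $m$ has total variation at most one. For every real $s$,
\[
\int_{-\delta}^\delta\frac{d\xi}{|\lambda(\xi)-is|}\le\int_{-\delta}^\delta\frac{d\xi}{|1/t+i\xi|}\lesssim\log t .
\]
Since $\dim Y<\infty$, it follows that $\int_{-\delta}^\delta\|F_k(\lambda(\xi))\|d\xi\lesssim\log t$. Thus $\|V_t(\omega)\|\lesssim\|B_k^{-1}\|\,\|B_k\|\,a(\omega)\log t$.
\end{proof}

With a bounded output operator we also obtain pointwise convergence. In contrast to \cite[Prop.~5.13]{Pau19}, no extra smoothness and no compatibility of the initial state are needed.

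\begin{corollary}
In cases (a) and (b) of Theorem~\ref{thm:suff}, suppose that $C$ is bounded and that either $D=0$ or $C_c$ is bounded. Then $\|e(t)\|\to0$ for every $\ell^1$-signal and every initial state.
\end{corollary}

\begin{proof}
The assumptions make $C_e=-(I+DD_c)^{-1}[C,\ DC_c]$ bounded. By~\eqref{eq:finite} and dominated convergence, it suffices to show that $\sup_t\|e(t)\|\lesssim\|w_k\|$ for $x_{e0}=0$ and $w(t)=w_ke^{i\omega_kt}$. In this case
\[
e^{-i\omega_kt}e(t)=C_ev(t)+D_ew_k,\qquad v(t)=\int_0^te^{-i\omega_ks}T_e(s)B_ew_k\,ds .
\]
For $0\le s\le1$, admissibility gives $\|v(t+s)-v(t)\|=\|T_e(t)v(s)\|\lesssim\|w_k\|$. Hence $\|e(t)\|\lesssim E(t)+\|w_k\|\lesssim\|w_k\|$.
\end{proof}

The next result explains the role of~\eqref{eq:summ}. The terms on its left-hand side are the vectors $\Pi^2_{ext}(k)$ that are assumed square-summable in \cite[Thm.~5.11]{Pau19}.

\begin{proposition}\label{prop:state}
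For every plant in $\Pstr$, every $\ell^2$-signal and every initial state,
\[
\sum_{k\in\I}\bigl\|(B_k^*)^{-1}P_S(i\omega_k)^{-1}r_k\bigr\|^2\le\sup_{t\ge0}\|z(t)\|^2 .
\]
\end{proposition}

\begin{proof}
By~\eqref{eq:factor}, as $\sigma\downarrow0$,
\[
\sigma\hat z_k(\sigma+i\omega_k)\to\Pi_kR(i\omega_k,A_e)B_ew_k=(B_k^*)^{-1}P_S(i\omega_k)^{-1}r_k .
\]
Moreover, $\|\sigma\hat z_k(\sigma+i\omega_k)\|^2\le\sigma\int_0^\infty e^{-\sigma t}\|z_k(t)\|^2dt$. Sum over $k$ and use Fatou's lemma.
\end{proof}

\section{Necessity of the Conditions on the Gains}\label{sec:nec}

We can now state the characterization.

\begin{theorem}\label{thm:main}
Let the controller be as in Definition~\ref{def:contr}, and let $\mathcal P$ be either $\Pexp$ or $\Pstr$. The following are equivalent.
\begin{itemize}
\item[(i)] $E(t)\to0$ for every plant in $\mathcal P$, every $\ell^2$-signal and every initial state.
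\item[(ii)] $\sup_t\int_t^{t+1}\|e(s)\|ds<\infty$ for every plant in $\mathcal P$ and every $\ell^1$-signal with $\wdist=0$, when $x_{e0}=0$.
\item[(iii)] The gains satisfy~\eqref{eq:cond1} if $\mathcal P=\Pexp$, and~\eqref{eq:cond2} if $\mathcal P=\Pstr$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:suff} shows that (iii) implies (i), and (i) clearly implies (ii). If~\eqref{eq:cond1} fails, then Proposition~\ref{prop:cond} below shows that (ii) fails for both classes. If~\eqref{eq:cond1} holds and~\eqref{eq:cond2} fails, then $\inf_k\|B_k\|=0$, and Theorem~\ref{thm:log} below shows that (ii) fails for $\Pstr$.
\end{proof}

In the rest of this section $x_{e0}=0$ and $\wdist=0$. We write $\tilde G=G+D_{c2}$ and $\tilde G_k=G_k+D_{c2}$, so that
\[
\hat e=(I+P\tilde G)^{-1}\hat y_{\rm ref},
\]
where $P$ is the transfer function of the plant.

The plants we construct have a contraction semigroup, $i\R\subset\rho(A)$, bounded $B=C^*$, $B_d=0$, $D=0$, and $\re P(i\omega)>0$ for all $\omega$. Such a plant is passive. By \cite[Lem.~A.3]{Pau19}, the feedback $u=-D_{c2}y$ gives a strongly stable semigroup with $i\R\subset\rho(A^S)$, and it preserves exponential stability. Also $P_S=(P^{-1}+D_{c2})^{-1}$ has strictly positive real part on $i\R$. So the plant is in $\Pstr$, and it is in $\Pexp$ if it is exponentially stable.

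\subsection{Ill-Conditioned Gains}

\begin{proposition}\label{prop:cond}
If~\eqref{eq:cond1} fails, then there are a plant in $\Pexp$ and a reference with $\ell^1$ coefficients for which $\limsup_{t\to\infty}\int_t^{t+1}\|e(s)\|ds=\infty$.
\end{proposition}

\begin{proof}
Choose indices $k_n$, $n\ge2$, such that
\[
\|B_{k_n}\|\,\|B_{k_n}^{-1}\|>n,\qquad|\omega_{k_n}|\ge4^n,\qquad|\omega_{k_n}-\omega_{k_l}|\ge4^n\quad(l<n).
\]
Put $\beta_n=\|N_{k_n}\|$. The spectral subspaces of $N_{k_n}$ for $[\beta_n/2,\beta_n]$ and for $[0,\beta_n/n^2]$ are nontrivial and orthogonal. Take unit vectors $v_n$ in the first and $v_n'$ in the second. Let $J_n:\C^2\to Y$ be the isometry mapping $(1,0)$ to $v_n$ and $(0,1)$ to $v_n'$.

The matrix
\[
A_0=\begin{bmatrix}-1&-1\\1&0\end{bmatrix}
\]
is dissipative and Hurwitz, and $R(0,A_0)$ maps $(1,0)$ to $(0,1)$. On $X=Y\times\ell^2(\C^2)$ define
\[
A=\diag\bigl(-I,(i\omega_{k_n}+A_0)_n\bigr),\qquad Bu=\bigl(u,(2^{-n/2}J_n^*u)_n\bigr),\qquad C=B^*.
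\]
This plant is exponentially stable, and
\[
P(\lambda)=\frac{I}{\lambda+1}+\sum_n2^{-n}J_nR(\lambda-i\omega_{k_n},A_0)J_n^* .
\]
In particular $\re P(i\omega)\ge(1+\omega^2)^{-1}$, so the plant is in $\Pexp$.

Let $\sigma_n=2^{-n}\beta_n/n$ and $\lambda_n=\sigma_n+i\omega_{k_n}$. We have $\sigma_n\to0$ and $\|R(\lambda,A_0)\|\lesssim(1+|\lambda|)^{-1}$ on $\overline{\C_+}$. The choice of the frequencies therefore gives
\[
P(\lambda_n)=2^{-n}\bigl(J_nR(0,A_0)J_n^*+o(1)\bigr).
\]
Put $u_n=(\beta_n/n)N_{k_n}^{-1}v_n-v_n'$. Then $\|u_n+v_n'\|\le2/n$, and
\[
\tilde G(\lambda_n)u_n=2^n\Bigl(v_n-\frac n{\beta_n}N_{k_n}v_n'\Bigr)+\tilde G_{k_n}(\lambda_n)u_n=2^n(v_n+o(1)).
\]
Thus $(P\tilde G)(\lambda_n)u_n=v_n'+o(1)$. It follows that $(I+P\tilde G)(\lambda_n)u_n\to0$ while $\|u_n\|\to1$, and so $\|(I+P\tilde G)(\lambda_n)^{-1}\|\to\infty$.

Suppose that the claim is false for this plant. The uniform boundedness principle then gives $\int_t^{t+1}\|e(s)\|ds\lesssim\|w\|_{\ell^1}$. For $\yref(t)=ve^{i\omega_{k_n}t}$ this implies
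\[
\sigma_n^{-1}\|(I+P\tilde G)(\lambda_n)^{-1}v\|=\|\hat e(\lambda_n)\|\lesssim\|v\|\sum_{j\ge0}e^{-\sigma_nj}\lesssim\sigma_n^{-1}\|v\|
\]
for all $v\in Y$, which is a contradiction.
\end{proof}

\subsection{Decaying Gains}

The next theorem shows that the bound in Theorem~\ref{thm:suff}(c) is optimal. It also shows that exponential stability in Theorem~\ref{thm:suff}(b) cannot be replaced by any unbounded resolvent estimate for the plant.

\begin{theorem}\label{thm:log}
Assume that $\inf_k\|B_k\|=0$, and let $M:[0,\infty)\to[1,\infty)$ be non-decreasing and unbounded. There is a plant in $\Pstr$, with bounded $B=C^*$, $D=0$ and $\|R(i\omega,A)\|\le M(|\omega|)$, which has the following property. For every non-decreasing $\Theta:[0,\infty)\to[1,\infty)$ with $\Theta(t)=o(\log t)$ there is a reference with $\ell^1$ coefficients such that
\[
\limsup_{t\to\infty}\frac1{\Theta(t)}\int_t^{t+1}\|e(s)\|\,ds=\infty .
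\]
\end{theorem}

\begin{proof}
\emph{Construction of the plant.} The operators $\Gamma_k=\tilde G_k(i\omega_k)$ are uniformly bounded, and $\re\Gamma_k\ge d_c$. Each has an approximate eigenvalue. After passing to a subsequence, we can therefore find $\gamma\in\C$ with $\re\gamma\ge d_c$ and unit vectors $v_k$ such that, along the subsequence,
\[
\|B_k\|\to0,\qquad\|\Gamma_kv_k-\gamma v_k\|\to0 .
\]

Let $q_m$ be the functions of Lemma~\ref{lem:fejer} for this $\gamma$. For $n\ge n_0$, with $n_0$ large, put $p_n(\zeta)=q_{2^n}(2^n\zeta)$. On $\overline{\C_+}$ we have
\[
\re p_n\ge0,\qquad|p_n(\zeta)|\lesssim\min\{1,2^{-n}|\zeta|^{-1}\}.
\]
Apply the positive real lemma \cite[Ch.~3]{BLME07}, in its version for complex matrices, to a minimal realization of $p_n$. This gives $p_n(\zeta)=b_n^*R(\zeta,a_n)b_n$ with a Hurwitz matrix $a_n$ satisfying $a_n+a_n^*\le0$. Here $\|b_n\|^2=\lim_{\zeta\to\infty}\zeta p_n(\zeta)\lesssim2^{-n}$.

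Choose $k_n$ inductively from the subsequence so that
\begin{gather*}
\|B_{k_n}\|\le4^{-n},\qquad\|\Gamma_{k_n}v_{k_n}-\gamma v_{k_n}\|\le4^{-n},\\
|\omega_{k_n}|\ge4^n+1,\qquad|\omega_{k_n}-\omega_{k_l}|\ge4^n+1\quad(l<n),\\
\|R(i\omega-i\omega_{k_n},a_n)\|\le M(|\omega|)\quad(\omega\in\R).
\end{gather*}
The last condition holds once $|\omega_{k_n}|$ is large, because $\|R(is,a_n)\|$ is bounded and tends to zero as $|s|\to\infty$. Define
\[
A=\diag\bigl(-I,((i\omega_{k_n}+a_n)\otimes I)_n\bigr),\qquad Bu=\bigl(u,(b_n\otimes u)_n\bigr),\qquad C=B^* .
\]
Then $A$ generates a contraction semigroup, $\|R(i\omega,A)\|\le M(|\omega|)$, $B$ is bounded, and
\[
P(\lambda)=p(\lambda)I,\qquad p(\lambda)=\frac1{\lambda+1}+\sum_np_n(\lambda-i\omega_{k_n}).
\]
Hence the plant is in $\Pstr$.

\emph{A large transient.} Fix $n$, and write $k=k_n$, $v=v_k$, $m=2^n$ and $t=4^n$. Let $\yref(s)=ve^{i\omega_ks}$. Consider $\lambda=i\omega_k+\zeta$ with $\zeta=1/t+i\xi$ and $|\xi|\le\delta$. Since $|\zeta|\ge4^{-n}$, our choices and Lemma~\ref{lem:local}(a) give
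\[
|p(\lambda)-p_n(\zeta)|\lesssim|\zeta|,\qquad\|\tilde G(\lambda)\|\lesssim1,\qquad\|\tilde G(\lambda)v-\gamma v\|\lesssim|\zeta| .
\]
Thus $(I+p\tilde G)v$ differs from $(1+\gamma p_n)v$ by $O(|\zeta|)$. Both $(I+p\tilde G)^{-1}$ and $(1+\gamma p_n)^{-1}$ are uniformly bounded here, by Lemma~\ref{lem:alg}. Consequently
\[
\hat e(\lambda)=\frac{(I+p\tilde G)^{-1}v}{\zeta}=\frac{v}{\zeta(1+\gamma p_n(\zeta))}+O(1).
\]
By Lemma~\ref{lem:fejer}, the scalar coefficient of $v$ is the Laplace transform of $f(s/m)-c_\gamma g_m(s/m)$. Inserting this in~\eqref{eq:V} gives
\[
V_t(\omega_k)=-c_\gamma v\int_0^\infty\psi(t-s)e^{-s/t}g_m(s/m)\,ds+O(1).
\]
The integrand is nonnegative, and it is $\gtrsim\log m$ for $t\le s\le t+1$. Hence $\|V_t(\omega_k)\|\gtrsim\log t$ for all large $n$.

\emph{Conclusion.} Suppose that the claim is false for some $\Theta$. By the uniform boundedness principle, $\int_s^{s+1}\|e\|\lesssim\Theta(s)\|w\|_{\ell^1}$ for all $s\ge0$. For the references above, the first formula in~\eqref{eq:V} then gives
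\[
\|V_t(\omega_k)\|\lesssim\sum_{j\ge0}\frac{\Theta(j)}{(1+|t-j|)^2}\lesssim\Theta(2t)+1=o(\log t).
\]
This contradicts the lower bound.
\end{proof}

\section{Convergence Rates of the Regulation Error}\label{sec:rates}

In this section $Y=\C$ and the plant is in $\Pexp$. Define
\[
\nu_k=|B_k|^2\bigl(\re P_S(i\omega_k)+|P_S(i\omega_k)|^2\bigr),\qquad
\Phi(t)=\Bigl(\sum_{k\in\I}|r_k|^2e^{-\nu_kt}\Bigr)^{1/2}.
\]
Fix a $T>0$ for which~\eqref{eq:ingham} can be reversed. For $\tau$-periodic signals we can take $T=\tau$.

\begin{theorem}\label{thm:rate}
Let $Y=\C$, let the controller be as in Definition~\ref{def:contr}, and let the plant be in $\Pexp$. There are $c_1,c_2>0$ such that, for every $\ell^2$-signal and every initial state,
\[
c_1\Phi(c_2t)-\varrho(t)\le\|e\|_{L^2(t,t+T)}\le c_2\Phi(c_1t)+\varrho(t),
\]
where $\varrho(t)=o(t^{-1/2})$ depends on the signal and the initial state. If $z_0=0$ and $|P_S(i\omega_k)|\lesssim\re P_S(i\omega_k)$, then we can take $\varrho(t)=o(t^{-1})$.
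\end{theorem}

The proof uses the following lemma to locate the slow closed-loop poles.

\begin{lemma}\label{lem:pole}
Let $h$ be analytic with $|h|\le K$ on $|\zeta|\le2\delta_0$. Assume that $|h(\zeta)|^2\le K\re h(\zeta)$ when $\re\zeta\ge0$, and that $\nu=\re h(0)>0$. The following hold with constants depending only on $K$ and $\delta_0$.
\begin{itemize}
\item[(a)] $|is+h(is)|\gtrsim\nu$ for real $s$ with $|s|\le\delta_0/2$.
\item[(b)] There is $0<\delta_1\le\delta_0/2$ such that, if $\nu$ is small enough, $\zeta+h(\zeta)$ has exactly one zero $\zeta_0$ in $|\zeta|\le\delta_1$ and has modulus at least $\delta_1/4$ on $|\zeta|=\delta_1$. Moreover,
\[
|\zeta_0|\le2|h(0)|\le\delta_1/2,\qquad|1+h'(\zeta_0)|\asymp1,\qquad-\re\zeta_0\asymp\nu .
\]
\end{itemize}
\end{lemma}

\begin{proof}
The first two derivatives of $h$ are bounded on $|\zeta|\le\delta_0$. Put $f(s)=\re h(is)\ge0$.

(a) Let $m=|is+h(is)|$, so that $m\lesssim1$. Then $f(s)\le m$ and $|h(is)|^2\le Km$, whence $s^2\lesssim m$. Therefore
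\[
\nu\le f(0)+f(2s)\le2f(s)+O(s^2)\lesssim m .
\]

(b) Taylor's formula and $\re h\ge0$ at the points $\sqrt\nu$ and $\pm i\sqrt\nu$ give
\[
-\re h'(0)\lesssim\sqrt\nu,\qquad|\im h'(0)|\lesssim\sqrt\nu .
\]
We can thus choose $\delta_1$ so that, for small $\nu$, $\re(1+h')\ge1/2$ on $|\zeta|\le\delta_1$. Then $|\zeta+h(\zeta)-h(0)|\ge|\zeta|/2$ on this disc. Since $|h(0)|^2\le K\nu$, we have $|h(0)|\le\delta_1/4$ for small $\nu$. Rouch\'e's theorem now gives all the claims except the one on $\re\zeta_0$.

We have $\zeta_0=-h(0)/(1+h'(0))+O(\nu)$. Together with $|\im h(0)|\,|\im h'(0)|\lesssim\nu$, this gives $|\re\zeta_0|\lesssim\nu$. Part (a) with $s=\im\zeta_0$ gives $\nu\lesssim|is+h(is)|\lesssim|\re\zeta_0|$. Finally, $\re\zeta_0=-\re h(\zeta_0)$ cannot be positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{The poles.} For some $0<\alpha_0\le1$, the functions $P_S$ and $W$ are bounded and analytic on $\re\lambda>-\alpha_0$, and $C^SR(\cdot,A^S)x_0$ is in the Hardy space $H^2$ of this half-plane. By Lemma~\ref{lem:local}, the functions $1+P_SG_k$ are uniformly Lipschitz near $i\omega_k$ and uniformly bounded away from zero at $i\omega_k$. So there is $0<\delta_0<\min\{\delta,\alpha_0/4\}$ such that $|S_k|\asymp1$ on $|\zeta|\le2\delta_0$.

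By Lemma~\ref{lem:local}(b), the functions $h_k(\zeta)=N_kQ_k(i\omega_k+\zeta)$ satisfy the hypotheses of Lemma~\ref{lem:pole} with a common $K$. Evaluating at $i\omega_k$, we find
\[
\re h_k(0)=N_k|S_k|^2\bigl(\re P_S+|P_S|^2\re G_k\bigr)\asymp\nu_k .
\]
Let $\J=\{k:\nu_k\le\nu_*\}$, where $\nu_*>0$ is small. For $k\in\J$ let $\zeta_k$ be the zero given by Lemma~\ref{lem:pole}(b), and put $\lambda_k=i\omega_k+\zeta_k$. Then
\begin{equation}\label{eq:poles}
|\zeta_k|\lesssim N_k|P_S(i\omega_k)|\lesssim\nu_k^{1/2},\qquad-\re\lambda_k\asymp\nu_k .
\end{equation}
Expanding $e^{\zeta_ks}$ in a power series and using~\eqref{eq:ingham}, we get for any $(b_k)\in\ell^2$
\[
\Bigl\|\sum_{k\in\J}b_k(e^{\lambda_k\cdot}-e^{i\omega_k\cdot})\Bigr\|_{L^2(0,T)}\lesssim\bigl(e^{T\sup_\J|\zeta_k|}-1\bigr)\|(b_k)\|_{\ell^2}.
\]
We fix $\nu_*$ so small that, by this estimate and the choice of $T$,
\begin{equation}\label{eq:riesz}
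\Bigl\|\sum_{k\in\J}b_ke^{\lambda_k\cdot}\Bigr\|_{L^2(t,t+T)}^2\asymp\sum_{k\in\J}|b_k|^2e^{2t\re\lambda_k}.
\end{equation}

\emph{The residues.} Let $\chi$ be the right-hand side of the first equation in~\eqref{eq:laplace}. Apply Lemma~\ref{lem:env} to $\hat w$ and to $C_cR(\lambda,A_c)z_0$, and the mean value inequality to the $H^2$ term. This gives $a\in L^2(\R)$ such that
\[
|\chi(\lambda)|\le\bigl(1+\dist(\lambda)^{-1}\bigr)a(\omega)\qquad\text{if }\re\lambda\ge-\alpha_0/2,\ |\lambda-i\omega|\le2 .
\]
In particular, $\chi_k=\zeta\chi$ is analytic on $|\zeta|\le2\delta_0$, and the maxima $a_k$ of $|\chi_k|$ on these discs form a sequence in $\ell^2$. By~\eqref{eq:sens},
\begin{equation}\label{eq:localerr}
\hat e=\frac{S_k\chi_k}{\zeta+h_k(\zeta)},\qquad\chi_k(i\omega_k)=r_k-P_S(i\omega_k)B_k^*z_{0k}.
\end{equation}
For $k\in\J$, the residue $R_k$ of $\hat e$ at $\lambda_k$ therefore satisfies
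\begin{equation}\label{eq:residue}
|R_k|\asymp|\chi_k(\lambda_k)|\le a_k,\qquad|\chi_k(\lambda_k)-r_k|\lesssim|\zeta_k|a_k+\nu_k^{1/2}|z_{0k}| .
\end{equation}
Put $e_1(t)=\sum_{k\in\J}R_ke^{\lambda_kt}$.

\emph{The remainder.} We claim that $e^{\alpha_1\cdot}(e-e_1)\in L^2(0,\infty)$ for some $\alpha_1>0$. Both functions are square integrable against every decaying exponential weight. By the Paley--Wiener theorem, it is therefore enough to show that $\hat e-\hat e_1$ is analytic on a strip $|\re\lambda|\le\alpha_1$, and is bounded there by a square integrable function of $\im\lambda$.

On $i\R\cap\{\dist(\lambda)\ge\delta_1/2\}$ the function $(1+P_SG)^{-1}$ is bounded, by Lemma~\ref{lem:alg}, and $P_SG$ is uniformly Lipschitz nearby. So for small $\alpha_1$ it is bounded on the part of the strip outside the discs $|\zeta|<\delta_1$. This gives the required bound for $\hat e$ there. For $k\notin\J$, Lemma~\ref{lem:pole}(a) shows that, for small $\alpha_1$, the denominator in~\eqref{eq:localerr} is bounded away from zero on the intersection of the strip with the $k$th disc. Hence $|\hat e|\lesssim a_k$ on that set. For $k\in\J$, Lemma~\ref{lem:pole}(b) gives $|\hat e|\lesssim a_k$ on the circle $|\zeta|=\delta_1$.

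On and outside all these circles, $\hat e_1(\lambda)$ differs from $\sum_\J R_k/(\lambda-i\omega_k)$ by at most a multiple of $\sum_\J|R_k|/(1+(\im\lambda-\omega_k)^2)$. Lemma~\ref{lem:env} thus gives the required bound for $\hat e_1$ there. Inside the discs we apply the maximum principle, to $\hat e_1$ if $k\notin\J$ and to $\hat e-\hat e_1$ if $k\in\J$. The claim follows.

\emph{Conclusion.} The terms with $k\notin\J$ make an exponentially small contribution to $\Phi$. By~\eqref{eq:poles}, \eqref{eq:riesz} and~\eqref{eq:residue}, the estimates in the theorem hold with
\[
\varrho(t)^2=O(e^{-ct})+O\Bigl(\sum_{k\in\J}\bigl(|\zeta_k|^2a_k^2+\nu_k|z_{0k}|^2\bigr)e^{-c\nu_kt}\Bigr)
\]
for some $c>0$. Since $|\zeta_k|^2\lesssim\nu_k$, dominated convergence gives $t\varrho(t)^2\to0$. Under the additional assumptions we have $z_0=0$ and, by~\eqref{eq:poles}, $|\zeta_k|\lesssim\nu_k$. Then $t^2\varrho(t)^2\to0$.
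\end{proof}

\section{Examples}\label{sec:ex}

\subsection{A Heat Equation Tracking a Square Wave}

The boundary controlled heat equation on the unit square in \cite[Sec.~6.3]{Pau19} has $Y=\C$, $D=0$ and $P(\lambda)=\coth(\sqrt\lambda)/\sqrt\lambda$. It is stabilized exponentially by any $D_{c2}>0$. Let $\omega_k=\pi k$, $k\in\Z$. Since $1/P_S=\sqrt\lambda\tanh\sqrt\lambda+D_{c2}$, we have
\[
|P_S(i\omega_k)|\asymp\re P_S(i\omega_k)\asymp(1+|k|)^{-1/2}.
\]
So the plant is in $\Pexp$. By Theorem~\ref{thm:suff}(b), every controller in Definition~\ref{def:contr} with $D_{c2}>0$ regulates all $2$-periodic references and disturbances in $L^2_{\rm loc}$.

For the rates, let $\wdist=0$. Then $|r_k|\asymp|\yref^k|$ for $k\ne0$. The gains in~\cite{Pau19} are $B_k=c(1+|k|)^{-1/2-\varepsilon}$, and we split the feedthrough used there into two positive parts. This gives $\nu_k\asymp(1+|k|)^{-\alpha}$ with $\alpha=3/2+2\varepsilon$.

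For the square wave, $|\yref^k|\asymp|k|^{-1}$ for odd $k$, and the other coefficients vanish. Hence $\Phi(t)^2\asymp t^{-1/\alpha}$. Theorem~\ref{thm:rate} shows that, for every initial state,
\[
\|e\|_{L^2(t,t+2)}\asymp t^{-1/(2\alpha)}\qquad\text{for large }t .
\]
With the transport controller we have $\nu_k\asymp(1+|k|)^{-1/2}$ and $\Phi(t)\asymp t^{-1}$. For $z_0=0$ we then obtain
\[
\|e\|_{L^2(t,t+2)}\asymp t^{-1}\qquad\text{for large }t .
\]
In both cases the controller state is unbounded, by Proposition~\ref{prop:state}. Neither case is covered by~\cite{Pau19}.

The reference simulated in~\cite{Pau19} has $|\yref^k|=O(|k|^{-3})$. The rate proved there is $O(t^{-1/\alpha})$, for $\varepsilon<1/2$ and compatible initial states. For the same gains we have $\Phi(t)=O(t^{-5/(2\alpha)})$. Theorem~\ref{thm:rate} thus gives the faster rate $o(t^{-1})$ for $z_0=0$ and every $x_0$.

\subsection{A Strongly Stabilizable String}

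The string in \cite[Sec.~6.2]{Pau19} has fixed ends, the distributed control profile $2(1-\xi)$ and the collocated velocity output. It is not exponentially stabilizable, but any $D_{c2}>0$ makes it strongly stable with $i\R\subset\rho(A^S)$. Its transfer function has a pole at $in\pi$ for every integer $n\ne0$. For $\omega_k=(2k+1)\pi$, $k\in\Z$, we therefore have $P_S(i\omega_k)=1/D_{c2}$, and the plant is in $\Pstr$.

The choice $B_k=\sqrt2$ and $D_{c1}>1$ gives $G(\lambda)=\tanh(\lambda/2)-1+D_{c1}$ and satisfies~\eqref{eq:cond2}. By Theorem~\ref{thm:suff}(a), the output tracks every reference in $L^2_{\rm loc}$ with $\yref(t+1)=-\yref(t)$. The same controller does this for every other plant in $\Pstr$. By Theorem~\ref{thm:main}, no controller of the form in Definition~\ref{def:contr} with a bounded input operator $B_c$ has this property.

\appendix
\section{}\label{sec:app}

The first lemma is standard; compare \cite[Lem.~A.1]{Pau19}.

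\begin{lemma}\label{lem:alg}
Let $T,\Gamma\in\mathcal L(Y)$ satisfy $\re T\ge0$ and $\re\Gamma\ge d>0$. Then $I+T\Gamma$ is invertible, and $Q=(I+T\Gamma)^{-1}T$ satisfies
\[
\re Q\ge dQ^*Q,\qquad\|Q\|\le1/d,\qquad\|(I+T\Gamma)^{-1}\|\le1+\|\Gamma\|/d .
\]
\end{lemma}

\begin{proof}
Invertibility follows from $I+T\Gamma=(\Gamma^{-1}+T)\Gamma$ and $\re\Gamma^{-1}>0$. The operator $I+\Gamma T$ is then invertible too. If $v=(I+\Gamma T)u$, then $Qv=Tu$ and
\[
\re\langle Qv,v\rangle=\re\langle Tu,u\rangle+\re\langle Tu,\Gamma Tu\rangle\ge d\|Qv\|^2 .
\]
This proves the first two estimates. The third follows from $(I+T\Gamma)^{-1}=I-Q\Gamma$.
\end{proof}

\begin{lemma}\label{lem:env}
Let $(w_j)\in\ell^2$ be a sequence in a Hilbert space, and let $f(\lambda)=\sum_jw_j/(\lambda-i\omega_j)$. There is $a\in L^2(\R)$ with $\|a\|_{L^2}\lesssim\|(w_j)\|_{\ell^2}$ such that
\[
\|f(\lambda)\|\le\bigl(1+\dist(\lambda)^{-1}\bigr)a(\omega)\qquad\text{whenever }|\lambda-i\omega|\le2 .
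\]
\end{lemma}

\begin{proof}
For such $\lambda$ we have $1+|\omega-\omega_j|\le(1+3/\dist(\lambda))|\lambda-i\omega_j|$, and
\[
f(\lambda)-f(1+i\omega)=\sum_j\frac{(1+i\omega-\lambda)w_j}{(\lambda-i\omega_j)(1+i\omega-i\omega_j)} .
\]
So we may take $a(\omega)$ to be a constant multiple of
\[
\|f(1+i\omega)\|+\sum_j\frac{\|w_j\|}{1+(\omega-\omega_j)^2}.
\]
The $L^2$ norm of the first term is bounded using Plancherel's theorem and~\eqref{eq:ingham}. That of the second is bounded using the Cauchy--Schwarz inequality and the separation of the frequencies.
\end{proof}

\begin{lemma}\label{lem:fejer}
Let $\re\gamma>0$. For every sufficiently large integer $m$ there is a rational function $q_m$ with the following properties.
\begin{itemize}
\item[(a)] On $\overline{\C_+}$ we have $\re q_m\ge0$ and $|q_m(\zeta)|\lesssim(1+|\zeta|)^{-1}$, uniformly in $m$.
\item[(b)] $\zeta^{-1}(1+\gamma q_m(\zeta))^{-1}$ is the Laplace transform of $f-c_\gamma g_m$. Here the bounded function $f$ and the constant $c_\gamma\ne0$ do not depend on $m$. The function $g_m$ is nonnegative, and $g_m(s)\ge\frac15\log m$ for $m\le s\le m+1$.
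\end{itemize}
\end{lemma}

\begin{proof}
Since $|\sum_{j=1}^mj^{-1}\sin j\theta|\le1+\pi$, Fej\'er's polynomial
\[
\vartheta(z)=\frac1{10}\sum_{j=1}^m\frac{z^{m-j}-z^{m+j}}j
\]
satisfies $|\vartheta(z)|\le1$ for $|z|\le1$. Put $z=(1+\zeta)^{-1}$ and $b=1+\re\gamma$, and define
\[
\eta=\frac{\vartheta(z)}{3+z\vartheta(z)/b},\qquad q_m(\zeta)=\frac1{b(1+\zeta)-\gamma-\eta}.
\]
On $\overline{\C_+}$ we have $|z|\le1$ and $|\eta|\le1/2$. Hence $\re(1/q_m)\ge1/2$ and $1/q_m=b\zeta+O(1)$, which proves (a).

A direct computation gives
\[
\frac1{1+\gamma q_m}=1-\frac{\gamma z}b-\frac{\gamma z^2\vartheta(z)}{3b^2}.
\]
Let $\mathcal N_s$ be a Poisson random variable with mean $s$. Then $z^l/\zeta$ is the Laplace transform of $s\mapsto\mathbb P(\mathcal N_s\ge l)$. So the representation in (b) holds with $f(s)=1-\gamma(1-e^{-s})/b$, $c_\gamma=\gamma/(30b^2)$ and
\[
g_m(s)=\sum_{j=1}^m\frac1j\,\mathbb P\bigl(m-j+2\le\mathcal N_s<m+j+2\bigr).
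\]
For $m\le s\le m+1$, the $j$th event contains the event $|\mathcal N_s-s|\le j-2$. By Chebyshev's inequality, its probability is at least $1/2$ when $j\ge2+\sqrt{2m+2}$. Thus $g_m(s)\ge\frac14\log m-O(1)$.
\end{proof}

\end{document}
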